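# Static and Dynamic Cuts in Single-Agent Public Announcement Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public Announcement Logic (PAL) describes how knowledge changes when true information is made public. Its single-agent version recently received a cut-free deep inference system, OPAL. We study the cost of cut elimination in this setting. Our main result concerns *static* cuts, which neither contain an announcement nor lie in the scope of one. They can be eliminated in time $n^{O(\log n)}$, provided OPAL is extended by cocontraction, the linear rules that accompany it, and the rule from $\Diamond\Box A$ to $A$. In particular, the quasipolynomial normalisation theorem of propositional deep inference extends to S5. Without the last rule the cost is exponential. For cuts on announcements, no quasipolynomial bound holds in the extended system unless Blum integers can be factored by circuits of quasipolynomial size. The reason is that announcements can select a world cheaply. From this we also obtain, unconditionally, that PAL is exponentially more succinct than S5 already for one agent.

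## 1 Introduction

Public Announcement Logic (PAL), which goes back to Plaza [21], is the most basic dynamic epistemic logic. It adds to the modal logic S5 the formulas $[A]B$, stating that $B$ holds once the worlds refuting $A$ have been discarded. Announcements can always be translated away. What they contribute is therefore a matter of size, both of formulas and of proofs.

Lerouvillois and Straßburger [17] recently gave the first deep inference system for single-agent PAL, called OPAL. They obtain cut admissibility from the hypersequent calculus of [16], without a bound on size. They ask about the size of proofs, and whether rewriting announced formulas can shorten them. They also ask which rules of S5 should count as *down* and which as *up*, since their choice is the opposite of Stouppa's [23].

For propositional logic, deep inference has a strong normalisation theorem: with cocontraction, cuts can be eliminated in time $n^{O(\log n)}$. Jeřábek [13] derived this from work of Atserias, Galesi and Pudlák [2], and a direct proof is given in [5]. One distinguishes cases by the number of true atoms. Once that number is known, negation is expressible by monotone threshold formulas. In modal logic this argument meets two obstacles: each world has its own number of true atoms, and cut formulas may negate boxes nested to any depth.

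Here we overcome both obstacles for a single agent. Let $\mathsf{OPAL}^{c}$ be OPAL with cocontraction, medial rules and the equations for conjunction. Let $\mathsf{OPAL}^{cb}$ also have the rule from $\Diamond\Box A$ to $A$. We prove the following.

1. In $\mathsf{OPAL}^{cb}$, static cuts can be eliminated in time $n^{O(\log n)}$ (Theorem 4.10). Thus every Hilbert proof in S5 has a cut-free counterpart of quasipolynomial size. We know of no earlier subexponential cut elimination for S5.
2. In $\mathsf{OPAL}^{c}$ and in OPAL, the cost is exponential (Theorem 5.2). The same formulas show that rewriting announced formulas shortens cut-free proofs exponentially (Corollary 5.3).
3. Some single-agent formula of size $O(n)$ needs exactly $2^{n-1}$ modalities when written without announcements (Theorem 6.2). Lutz [18] proved such a gap over arbitrary Kripke models, where one modality suffices [10]. Over equivalence relations it was shown for at least four agents [11]. To our knowledge the single-agent case was open.
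4. The first result does not extend to all cuts, unless Blum integers have factoring circuits of quasipolynomial size (Theorem 7.3).

The main new step is to evaluate the given proof on the counterexamples that have the fewest true atoms, and to apply threshold formulas in logarithmically many rounds. Several ingredients are borrowed. The rounds use balancing in the style of Spira [22], which was applied to S5 in [3]. The second result adapts the monotone interpolation of Hrubeš [12], who also found speed-ups between modal systems at modal depth one. The third counts alternations along a chain, as in [19,20]. The fourth combines a feasible disjunction property in the spirit of [8] with a selection of worlds related to the treatment of extended Frege systems in [14].

Sections 2 and 3 fix the logic and the proof systems. Sections 4 to 7 prove the four results in turn.

## 2 Syntax and Semantics of PAL

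***Formulas*** are in negation normal form:
$$A,B::=\top\mid\bot\mid p\mid\bar p\mid A\wedge B\mid A\vee B\mid\Box A\mid\Diamond A\mid[A]B\mid\langle A\rangle B .$$
Negation $\bar A$ is given by De Morgan's laws, with $\overline{[A]B}=\langle A\rangle\bar B$, and $A\to B$ means $\bar A\vee B$. The size $|A|$ counts nodes. A literal is one node, so $|\bar A|=|A|$.

We call $\Box A$ and $\Diamond A$ ***modal*** formulas, and $[A]B$ and $\langle A\rangle B$ ***dynamic*** formulas. A formula is ***static*** if it has no dynamic subformula. It is ***rigid*** if it is built from units and modal formulas by $\wedge$ and $\vee$.

With one agent, a ***model*** can be taken to be a nonempty set of worlds with a valuation. The modalities $\Box$ and $\Diamond$ quantify over all worlds. The formula $\langle A\rangle B$ holds at $w$ if $A$ holds at $w$, and $B$ holds at $w$ in the submodel of worlds satisfying $A$.

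A ***Hilbert proof*** is a sequence of static formulas. It uses modus ponens, necessitation, a fixed finite complete set of propositional axiom schemes, and the schemes
$$\mathsf K:\ \Diamond(A\wedge\bar B)\vee(\Diamond\bar A\vee\Box B)\qquad \mathsf T:\ \Diamond\bar A\vee A\qquad \mathsf 5:\ \Box\bar A\vee\Box\Diamond A .$$
A ***Frege proof*** is a Hilbert proof without modalities. *Quasipolynomial* means $2^{(\log n)^{O(1)}}$.

## 3 Deep Inference Systems for PAL

The rules of OPAL [17] are the following, together with the rule $\equiv$ for associativity, commutativity and the unit law of $\vee$. Here $q$ is a literal or a unit.
$$\top\frac{\top}{\top\wedge\top}\quad \mathsf{ai}\frac{\top}{\bar p\vee p}\quad \mathsf c\frac{A\vee A}{A}\quad \mathsf w\frac{\bot}{A}\quad \mathsf s\frac{(A\vee C)\wedge(B\vee D)}{(A\vee B)\vee(C\wedge D)}$$
$$\mathsf e\frac{\top}{\Box\top}\quad \mathsf k\frac{\Box(A\vee B)}{\Box A\vee\Diamond B}\quad \mathsf k'\frac{\Box A\wedge\Box B}{\Box(A\wedge B)}\quad \mathsf t\frac{A}{\Diamond A}\quad \mathsf 4\frac{\Box A}{\Box\Box A}\quad \mathsf 5\frac{\Diamond A}{\Box\Diamond A}$$
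$$\mathsf e_{[\cdot]}\frac{q}{[A]q}\quad \mathsf k_{[\cdot]}\frac{[A](B\vee C)}{[A]B\vee\langle A\rangle C}\quad \mathsf k'_{[\cdot]}\frac{[A]B\wedge[A]C}{[A](B\wedge C)}\quad \mathsf k_{\langle\cdot\rangle}\frac{\langle A\rangle B}{[A]B}$$
$$\mathsf p_\Diamond\frac{\Diamond\langle A\rangle B}{[A]\Diamond B}\quad \mathsf p_\Box\frac{\Box[A]B}{[A]\Box B}\quad \mathsf r\frac{A\wedge[A]B}{\langle A\rangle B}\quad \mathsf n\frac{\bar A}{[A]B}$$
The last eight are the ***dynamic rules***.

Derivations are those of open deduction. Every formula is a derivation. Derivations can be joined by $\wedge$ and $\vee$, placed under $\Box$, $\Diamond$, $[C]$ and $\langle C\rangle$, and stacked by a rule instance. A ***proof*** is a derivation with premise $\top$, and size is the number of symbols. At polynomial cost, a derivation can be written as a sequence of ***lines*** in which each ***step*** applies one rule or one equation to one subformula.

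**Definition 3.1.** The system $\mathsf{OPAL}^{c}$ extends $\equiv$ by associativity, commutativity and the unit law of $\wedge$, and adds the first three rules below, for $\bigcirc\in\{\Box,\Diamond\}$. The system $\mathsf{OPAL}^{cb}$ also has $\mathsf b$.
$$\mathsf c'\frac{A}{A\wedge A}\quad \mathsf m\frac{(A\wedge B)\vee(C\wedge D)}{(A\vee C)\wedge(B\vee D)}\quad \mathsf m'_{\bigcirc}\frac{\bigcirc(A\wedge B)}{\bigcirc A\wedge\bigcirc B}\quad \mathsf b\frac{\Diamond\Box A}{A}$$
Neither system contains ***cut***, from $A\wedge\bar A$ to $\bot$, or ***coweakening***, from $A$ to $\top$. A cut is ***static*** if $A$ is static and the cut does not occur inside a dynamic formula.

In $\mathsf{OPAL}^{cb}$, every atom in the premise of a rule occurs in its conclusion, so cut is not derivable. A proof of a static formula has only static lines. Given $\mathsf t$ and $\mathsf 4$, the rule $\mathsf b$ is interderivable with the pair of rules from $\Box A$ to $A$ and from $\Diamond\Box A$ to $\Box A$. These are up-rules in the terminology of [17].

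The next two lemmas are routine. Their proofs are in the appendix.

**Lemma 3.2.** *Let $L_1,\dots,L_l$ be a Hilbert proof, $K_0=\top$, and $K_i=K_{i-1}\wedge\Box L_i$. Then $K_{i-1}\to K_i$, $K_i\to K_{i-1}$ and $K_l\to L_l$ have OPAL proofs, and $L_l$ has a proof in OPAL with static cuts. All are constructible in polynomial time.*

**Lemma 3.3.** *Coweakenings outside dynamic formulas can be eliminated in polynomial time from proofs that otherwise use only rules of $\mathsf{OPAL}^{cb}$.*

## 4 Cut Elimination

In this section, $A\rightsquigarrow B$ denotes a derivation in $\mathsf{OPAL}^{cb}$ that may use coweakening outside dynamic formulas. Every fixed law of bounded distributive lattices is then derivable, in size linear in the instance. We use these laws silently.

**Lemma 4.1.** *For rigid $Z$ there are polynomial-size derivations $Z\rightsquigarrow\Box Z$ and $\Diamond Z\rightsquigarrow Z$.*

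*Proof.* The first is by induction on $Z$. It uses $\mathsf e,\mathsf w,\mathsf 4,\mathsf 5,\mathsf k'$ and the derivation $\Box A\vee\Box B\rightsquigarrow\Box(A\vee B)$ obtained from $\mathsf w$ and $\mathsf c$. Then $\Diamond Z\rightsquigarrow\Diamond\Box Z\rightsquigarrow Z$ by $\mathsf b$. ∎

**Definition 4.2.** A ***case*** is a pair $(H,G)$ of rigid formulas. Within it, $A\Rightarrow B$ denotes a derivation $H\wedge A\rightsquigarrow B\vee G$. Formulas $Z,Z'$ are ***complementary*** if $\top\Rightarrow Z\vee Z'$ and $Z\wedge Z'\Rightarrow\bot$.

**Lemma 4.3.** *The relation $\Rightarrow$ contains $\rightsquigarrow$, is transitive, and is compatible with $\wedge$, $\vee$ and $\Box$. It persists from $(H,G)$ to any case $(H\wedge H',G\vee G')$. Each construction uses each given derivation once, and adds size polynomial in the formulas involved.*

*Proof.* For $\Box$, Lemma 4.1 and the rules $\mathsf k'$ and $\mathsf k$ give
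$$H\wedge\Box A\rightsquigarrow\Box(H\wedge A)\rightsquigarrow\Box(B\vee G)\rightsquigarrow\Box B\vee\Diamond G\rightsquigarrow\Box B\vee G .$$
For the other claims, copy or discard conjuncts of $H$, and contract or add disjuncts of $G$. ∎

We use one propositional result.

**Theorem 4.4** ([2,7,13,15]). *For $N\ge1$ and $0\le k\le N+1$ there are formulas $\theta_k(x_1,\dots,x_N)$ of size $N^{O(1)}$, built from the $x_i$ and units by $\wedge$ and $\vee$, with derivations*
$$\top\rightsquigarrow\theta_0,\qquad\theta_{N+1}\rightsquigarrow\bot,\qquad\theta_k\rightsquigarrow x_i\vee\theta_k[x_i{:=}\bot],\qquad x_i\wedge\theta_k[x_i{:=}\bot]\rightsquigarrow\theta_{k+1}$$
*for $k\le N$. The derivations contain no negated atoms. Formulas and derivations are constructible in time $N^{O(\log N)}$.*

Here $\theta_k$ says that at least $k$ arguments are true. The formulas and polynomial Frege proofs of these implications come from [15], under an assumption proved in [7]. By [2], these become tree-like monotone sequent proofs of size $N^{O(\log N)}$, which translate into derivations [13].

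To ***split*** a case $(H,G)$ on a list $\vec Z=Z_1,\dots,Z_N$ of rigid formulas is to form the cases
$$\bigl(H\wedge\theta_k(\vec Z),\ G\vee\theta_{k+1}(\vec Z)\bigr),\qquad 0\le k\le N .$$
In the $k$-th of these, Theorem 4.4 shows that $Z_i$ has a rigid complement $Z_i'$. It is $\theta_k(\vec Z)$ with $\bot$ as its $i$-th argument.

**From the proof to a Hilbert proof.** Fix a proof of $F$ in $\mathsf{OPAL}^{cb}$ with static cuts, written in lines. Regard each maximal dynamic subformula as a new atom. Every step now rewrites some $P$ to some $U$ in a static context, in one of two ways.

- The implication $P\to U$ is an instance of one of finitely many S5-valid schemes. This includes the static cuts.
- The step is a dynamic rule, or takes place inside a dynamic formula. Then $P\rightsquigarrow U$, and $U$ is a new atom or a disjunction of two. We call $(P,U)$ a ***link***.

Lifting these implications through their contexts gives, in polynomial time, a Hilbert proof $L_1,\dots,L_l=F$ with extra axioms $\bar P\vee U$ for the links. From now on, negation treats the new atoms as atoms. A formula in which no new atom is negated is identified with the PAL formula that it abbreviates. Only such formulas will occur in our derivations.

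Let $n$ bound the sizes of both proofs. Let $\Sigma$ consist of the subformulas of the $L_i$ and their negations. Let $p_1,\dots,p_m$, with $m\ge1$, include all their atoms, and write $\theta_k$ for $\theta_k(p_1,\dots,p_m)$.

A formula is ***original*** if it is a subformula of $F$ or of the premise $P$ of a link. Put $B_0=F$, list the original boxes as $\Box B_1,\dots,\Box B_h$, and let
$$E_{j,k}=\Box(B_j\vee\theta_k)\qquad(0\le j\le h,\ 0\le k\le m+1).$$
This says that every counterexample to $B_j$ has at least $k$ true atoms. The idea is to keep, for each $j$, only the counterexamples to $B_j$ with the fewest true atoms, and to run the Hilbert proof on these worlds.

**The translation.** The ***rank*** of a modal formula $M$ is $\lfloor\log_2|M|\rfloor\geq 1$. Starting from the case $(\top,\bot)$, we perform rounds $r=0,\dots,\lfloor\log_2n\rfloor$. Each round splits the current case, and we continue separately in each resulting case. Round $r\ge1$ defines a rigid formula $M^\circ$ for every modal $M\in\Sigma$ of rank $r$. It is skipped if there is no such $M$.

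Round 0 splits on the formulas $E_{j,k}$ with $k\le m$, giving complements $E'_{j,k}$.

Call $A$ ***ready*** if $M^\circ$ is defined for all its maximal modal subformulas $M$. For ready $A$ and $k\le m$, obtain $A^k$ by replacing each such $M$ by $M^\circ$, and each negated atom $\bar p_i$ outside them by $\theta_k[p_i{:=}\bot]$. We write $\bar A^k$ for $(\bar A)^k$. Define the rigid formula
$$\blacksquare A=\bigwedge_{j\le h,\ k\le m}\Bigl(E'_{j,k}\vee\Box\bigl(B_j\vee\theta_{k+1}\vee A^k\bigr)\Bigr).$$
Informally, it says that $A$ holds in all the worlds that we keep.

In round $r\ge1$, consider each $\Box A\in\Sigma$ of rank $r$. At most one occurrence of a maximal modal subformula of $A$ has rank $r$, since two would give $|A|\ge2^{r+1}$. If there is one, call it $N$ and write $A=C\{N\}$. Otherwise let $C\{\cdot\}$ be $A$ with no hole, and take $N=\bot$, with $\bot^\circ=\bot$ and $\top^\circ=\top$. Both $C\{\bot\}$ and $C\{\top\}$ are ready. Put
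$$Q_0=\blacksquare C\{\bot\},\qquad Q_1=\blacksquare C\{\top\}.$$
Split on the list of these formulas for all $\Box A$ of rank $r$ together. Then define, by induction on $|A|$,
$$(\Box A)^\circ=Q_0\vee(Q_1\wedge N^\circ),\qquad(\Diamond\bar A)^\circ=Q_0'\wedge(Q_1'\vee\bar N^\circ).\tag{1}$$

Every list has length $n^{O(1)}$. Unfolding (1) within a round follows a single chain of length at most $n$. So each round multiplies formula size, and the number of cases, by $n^{O(1)}$. Both remain $n^{O(\log n)}$.

Lemmas 4.5 to 4.9 take place in a fixed case reached after the last round.

**Lemma 4.5.** *For modal $M\in\Sigma$, the formulas $M^\circ$ and $\bar M^\circ$ are complementary. For ready $A$ and $k\le m$,*
$$\theta_k\Rightarrow A^k\vee\bar A^k\qquad\text{and}\qquad A^k\wedge\bar A^k\Rightarrow\theta_{k+1}.$$

*Proof.* The first claim follows by induction from (1), since its two sides are De Morgan duals in complementary arguments. The second is by induction on $A$. It uses Theorem 4.4 for literals and the first claim for modal formulas. ∎

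**Lemma 4.6.** *Let $R$ be rigid, and let $A,A_1,\dots,A_t$ be ready, with $t\ge0$. Suppose that for every $k\le m$,*
$$R\wedge\theta_k\wedge A_1^k\wedge\dots\wedge A_t^k\Rightarrow\theta_{k+1}\vee A^k\vee D .$$
*Then $R\wedge\blacksquare A_1\wedge\dots\wedge\blacksquare A_t\Rightarrow\blacksquare A\vee\Diamond D$. If $D=\bot$, the last disjunct can be dropped.*

*Proof.* Let $Y=R\wedge\bigwedge_i\blacksquare A_i$, and fix $j,k$. By Lemma 4.1 and $E_{j,k}\wedge E'_{j,k}\Rightarrow\bot$,
$$Y\wedge E_{j,k}\Rightarrow\Box R\wedge\Box(B_j\vee\theta_k)\wedge\bigwedge_i\Box(B_j\vee\theta_{k+1}\vee A_i^k).$$
Merge the boxes by $\mathsf k'$, apply the hypothesis inside the box, and then apply $\mathsf k$. The result is $\Box(B_j\vee\theta_{k+1}\vee A^k)\vee\Diamond D$. Since $\top\Rightarrow E_{j,k}\vee E'_{j,k}$, from $Y$ we get the $(j,k)$-th conjunct of $\blacksquare A$, or $\Diamond D$. Take the conjunction over all $j,k$. Finally, $\Diamond\bot\rightsquigarrow\bot$ by Lemma 4.1. ∎

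**Lemma 4.7.**

1. *If $A_1\wedge\dots\wedge A_t\to A$ is a ready instance of a fixed propositional tautology, then $\blacksquare A_1\wedge\dots\wedge\blacksquare A_t\Rightarrow\blacksquare A$.*
2. *For modal $M\in\Sigma$, we have $M^\circ\Rightarrow\blacksquare M$.*
3. *For $\Box A\in\Sigma$, we have $(\Box A)^\circ\Rightarrow\blacksquare A$ and $\blacksquare A\Rightarrow(\Box A)^\circ$.*

*Proof.* (1) Let $X$ range over the formulas substituted into the tautology. The following is an instance of a fixed lattice law:
$$\bigwedge_X(X^k\vee\bar X^k)\wedge\bigwedge_iA_i^k\rightsquigarrow A^k\vee\bigvee_X(X^k\wedge\bar X^k).$$
Apply Lemmas 4.5 and 4.6.

(2) Apply Lemma 4.6 with $R=M^\circ=M^k$.

(3) This is trivial if $C$ has no hole. Otherwise the hole lies only under $\wedge$ and $\vee$, and we have
$$C^k\{\bot\}\rightsquigarrow C^k\{N^\circ\}\rightsquigarrow C^k\{\top\},\qquad N^\circ\wedge C^k\{\top\}\rightsquigarrow C^k\{N^\circ\},$$
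$$\bar N^\circ\wedge C^k\{N^\circ\}\rightsquigarrow C^k\{\bar N^\circ\wedge N^\circ\}\Rightarrow C^k\{\bot\}.$$
Since $N^\circ$ and $\bar N^\circ$ are rigid, Lemma 4.6 gives
$$Q_0\Rightarrow\blacksquare A\Rightarrow Q_1,\qquad N^\circ\wedge Q_1\Rightarrow\blacksquare A,\qquad\bar N^\circ\wedge\blacksquare A\Rightarrow Q_0 .$$
Together with $\top\Rightarrow N^\circ\vee\bar N^\circ$, these give both directions. ∎

The next lemma leads from translated formulas back to original ones. A direct induction on modal depth would copy derivations too often, so we store the induction hypotheses in a formula. List the original modal formulas $M_1,M_2,\dots$ by increasing size, and let
$$R_i=\bigwedge_{u\le i}(\bar M_u^\circ\vee M_u).$$
These formulas are rigid, and $R_0=\top$. Let $R^*$ be the last of them.

**Lemma 4.8.** *We have $\top\Rightarrow R^*$ and $R^*\wedge\blacksquare F\Rightarrow\Box F$. For original $A$ and $k\le m$, we have $R^*\wedge A^k\Rightarrow A\vee\theta_{k+1}$.*

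*Proof.* Let $A$ be original, with its maximal modal subformulas among $M_1,\dots,M_i$. We first show
$$R_i\wedge A^k\Rightarrow A\vee\theta_{k+1}\tag{2}$$
by induction on $A$. Units, atoms, $\wedge$ and $\vee$ are immediate. For modal $M$, use $M^\circ\wedge(\bar M^\circ\vee M)\Rightarrow M$. If $A=\bar p$, then $p$ is not a new atom, and $\mathsf{ai}$ gives
$$\theta_k[p{:=}\bot]\rightsquigarrow(\bar p\vee p)\wedge\theta_k[p{:=}\bot]\rightsquigarrow\bar p\vee\theta_{k+1}.$$

Suppose moreover that $A=B_j$. Moving $R_i$ into the box and using (2), we get for each $k\le m$
$$R_i\wedge\blacksquare B_j\wedge E_{j,k}\Rightarrow\Box\bigl(B_j\vee\theta_{k+1}\vee(R_i\wedge B_j^k)\bigr)\Rightarrow E_{j,k+1}.$$
Also $\top\rightsquigarrow E_{j,0}$ and $E_{j,m+1}\rightsquigarrow\Box B_j$. Chaining these gives
$$R_i\wedge\blacksquare B_j\Rightarrow\Box B_j.\tag{3}$$

It remains to show $R_i\Rightarrow\bar M^\circ\vee M$ for $M=M_{i+1}$, and hence $R_i\Rightarrow R_{i+1}$.

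- If $M=\Box B_j$, use $\top\Rightarrow\bar M^\circ\vee M^\circ$, then $M^\circ\Rightarrow\blacksquare B_j$, then (3).
- If $M=\Diamond A$, Lemma 4.5 and (2) give $R_i\wedge\theta_k\Rightarrow\theta_{k+1}\vee\bar A^k\vee A$. By Lemmas 4.6 and 4.7, $R_i\Rightarrow\blacksquare\bar A\vee\Diamond A\Rightarrow\bar M^\circ\vee M$.

Composing these derivations gives $\top\Rightarrow R^*$. The other two claims are instances of (3) and (2). ∎

**Lemma 4.9.** *We have $\top\Rightarrow F$.*

*Proof.* We show $R^*\wedge\blacksquare L_1\wedge\dots\wedge\blacksquare L_{i-1}\Rightarrow\blacksquare L_i$, using Lemmas 4.5 and 4.7 throughout.

- Propositional axioms and modus ponens are covered by Lemma 4.7(1).
- For necessitation, $\blacksquare L\Rightarrow(\Box L)^\circ\Rightarrow\blacksquare\Box L$.
- For $\mathsf T$, we have $\top\Rightarrow(\Diamond\bar A)^\circ\vee(\Box A)^\circ\Rightarrow\blacksquare\Diamond\bar A\vee\blacksquare A\Rightarrow\blacksquare(\Diamond\bar A\vee A)$.
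- For $\mathsf 5$, we have $(\Diamond A)^\circ\Rightarrow\blacksquare\Diamond A\Rightarrow(\Box\Diamond A)^\circ$. Hence $\top\Rightarrow(\Box\bar A)^\circ\vee(\Box\Diamond A)^\circ$, and each disjunct yields $\blacksquare L_i$.
- For $\mathsf K$, we have $\top\Rightarrow(\Diamond(A\wedge\bar B))^\circ\vee(\Diamond\bar A)^\circ\vee(\blacksquare(\bar A\vee B)\wedge\blacksquare A)$. The last disjunct yields $\blacksquare B$, and so $(\Box B)^\circ$. Again each disjunct yields $\blacksquare L_i$.
- For a link, Lemma 4.8 gives $R^*\wedge\theta_k\Rightarrow\bar P^k\vee P\vee\theta_{k+1}$. Since $P\rightsquigarrow U=U^k$, Lemma 4.6 gives $R^*\Rightarrow\blacksquare(\bar P\vee U)$.

Start from $\top\Rightarrow R^*$ and append one conjunct $\blacksquare L_i$ at a time. We obtain
$$\top\Rightarrow R^*\wedge\blacksquare F\Rightarrow\Box F\rightsquigarrow\Diamond\Box F\rightsquigarrow F.\qquad∎$$

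**Theorem 4.10.** *A proof of size $n$ in $\mathsf{OPAL}^{cb}$ with static cuts can be transformed, in time $n^{O(\log n)}$, into a cut-free $\mathsf{OPAL}^{cb}$ proof of the same formula.*

*Proof.* We first bound the derivation of Lemma 4.9. It is built in a constant number of layers, namely the statements above and (2) and (3). Each layer uses $n^{O(1)}$ copies of derivations from earlier layers and $n^{O(1)}$ applications of Lemma 4.3. In each induction, every derivation supplied by the hypothesis is used once. All formulas have size $n^{O(\log n)}$, and therefore so does the derivation.

Now undo the splits, from the last round to the first. Suppose $(H,G)$ was split on $\vec Z$, and $\top\Rightarrow F$ holds in each resulting case. Read within $(H,G)$, these derivations say
$$\theta_k(\vec Z)\Rightarrow F\vee\theta_{k+1}(\vec Z)\qquad(0\le k\le N).$$
Chain them with $\top\rightsquigarrow\theta_0(\vec Z)$ and $\theta_{N+1}(\vec Z)\rightsquigarrow\bot$. This gives $\top\Rightarrow F$ in $(H,G)$, using each derivation once.

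We end in the case $(\top,\bot)$ with a proof of $F$. There are $n^{O(\log n)}$ cases in all, and every construction was explicit. Lemma 3.3 removes the coweakenings. ∎

**Corollary 4.11.** *A Hilbert proof in S5 of size $n$ can be transformed in time $n^{O(\log n)}$ into a cut-free $\mathsf{OPAL}^{cb}$ proof with static lines only.*

*Proof.* Combine Lemma 3.2 and Theorem 4.10. ∎

## 5 Up and Down

We now show that Theorem 4.10 fails without $\mathsf b$. For propositional $A$, let $A^\Box$ result from replacing each $p$ by $\Box p$ and each $\bar p$ by $\Diamond\bar p$. A proof is ***flat*** if it uses only rules of $\mathsf{OPAL}^{c}$ and coweakening, and all its lines are static and of modal depth at most one.

Every $\mathsf{OPAL}^{c}$ proof of a static formula of depth one is flat. Indeed, read upwards from a static line, no rule introduces an announcement or increases modal depth.

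**Lemma 5.1.** *Let $A,B$ be propositional. If $A^\Box\vee\Box B$ has a flat proof of size $S$, there is a monotone circuit $f$ of size $S^{O(1)}$ such that $\bar A\to f$ and $f\to B$ are valid.*

*Proof.* For propositional $D$, let $g_D$ be the disjunction of those atoms $p$ of the proof for which $p\to\bar D$ is valid. We label each occurrence of a box $\Box C$ by a monotone circuit that implies $C$.

Given an assignment $a$, we evaluate a line as follows:

- a box takes the value of its label at $a$;
- a formula $\Diamond D$ takes the value $\neg g_D(a)$;
- outside modalities, atoms are true and negated atoms are false.

We choose the labels from top to bottom, so that every line is true for every $a$. The rules $\mathsf 4$ and $\mathsf 5$ do not occur, and only propositional rules occur inside modalities.

- The rule $\mathsf e$ creates the label $\top$, and $\mathsf w$ creates labels $\bot$.
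- The rule $\mathsf k'$ takes the conjunction of two labels. The rule $\mathsf c$ takes the disjunction of corresponding labels.
- If $\mathsf k$ turns $\Box(C\vee D)$ with label $f$ into $\Box C\vee\Diamond D$, the new label is $f\wedge g_D$.
- In all other cases, labels are inherited.

Each label implies the content of its box. Preservation of truth needs comment only for diamonds. If $D\to D'$ is valid, then $g_{D'}$ implies $g_D$. This covers $\mathsf m'_\Diamond$ and the steps inside a diamond. For $\mathsf t$, if $D$ holds when all atoms are true, then $g_D$ is the empty disjunction, so $\Diamond D$ is true.

In the last line, $\Diamond\bar p$ has value $\neg a(p)$, and $\Box p$ has value at most $a(p)$. So if $A$ is false at $a$, then $A^\Box$ is false, and the label $f$ of $\Box B$ is true at $a$. Each step adds polynomially many gates. ∎

**Theorem 5.2.** *There are static formulas $F_n$ of modal depth one that have polynomial-size proofs in OPAL with static cuts, and cut-free $\mathsf{OPAL}^{cb}$ proofs of size $n^{O(\log n)}$. Every cut-free $\mathsf{OPAL}^{c}$ proof of $F_n$ has size $2^{\Omega(n^{1/4})}$.*

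*Proof.* Let the atoms $\vec x$ encode a graph on $n$ vertices, and let $\ell=\lfloor\sqrt n\rfloor$. Let $\bar A(\vec x,\vec y)$ be the usual CNF saying that $\vec y$ describes an $\ell$-clique. Let $\bar B(\vec x,\vec z)$ say that $\vec z$ describes an $(\ell-1)$-colouring. The atoms $\vec x$ occur only positively in $B$. Put $F_n=A^\Box\vee\Box B$.

The tautology $A\vee B$ has polynomial Frege proofs, by the pigeonhole principle [6]. Substitute $\Box p$ for each $p$ in $\vec x,\vec y$, and remove the boxes in $B$ by $\mathsf T$. This gives $A^\Box\vee B$. Since $A^\Box$ is rigid, necessitation and S5 reasoning give $F_n$ in polynomial size. Lemma 3.2 and Theorem 4.10 give the upper bounds.

For the lower bound, take $f$ from Lemma 5.1 and set $\vec y=\vec 1$ and $\vec z=\vec 0$. By monotonicity, the resulting circuit accepts all graphs with an $\ell$-clique and rejects all $(\ell-1)$-colourable graphs. Such monotone circuits have size $2^{\Omega(\sqrt\ell)}$ [1]. ∎

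The rule $\mathsf a$ proposed in [17] leads from $[A]C$ to $[B]C$ when $A$ and $B$ are equivalent. We read it strictly: cut-free OPAL proofs of $A\to B$ and $B\to A$ must be supplied, and they count towards the size.

**Corollary 5.3.** *The formulas $[\bar F_n]\bot$ have polynomial-size cut-free proofs in $\mathsf{OPAL}+\mathsf a$. Their cut-free proofs in OPAL, and even in $\mathsf{OPAL}^{c}$, have size $2^{\Omega(n^{1/4})}$.*

*Proof.* Apply Lemma 3.2 to the Hilbert proof of $F_n$. Neighbours in the list
$$\top,\quad F_n\vee K_0,\quad\dots,\quad F_n\vee K_l,\quad F_n$$
then imply each other by polynomial cut-free proofs. Derive $[\bot]\bot$ by $\mathsf n$, and apply $\mathsf a$ along the negations of this list.

Now take an $\mathsf{OPAL}^{c}$ proof of $[\bar F_n]\bot$. By induction from the bottom, each line is built by $\wedge$ and $\vee$ from units, literals and formulas $\Box C,\Diamond C,[A]C,\langle A\rangle C$. Here $C$ is propositional, and $A$ is static of depth at most one. In particular, $\mathsf p_\Box$ and $\mathsf p_\Diamond$ do not occur.

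Replace both $[A]C$ and $\langle A\rangle C$ by $\bar A\vee C$. The other six dynamic rules become lattice laws. We obtain a flat proof of $F_n$ with polynomial overhead, and the lower bound follows as in Theorem 5.2. ∎

## 6 Succinctness

Section 4 keeps all counterexamples with the fewest true atoms. With announcements one can do more and select a single valuation. Let
$$D_i=p_i\vee\Box\bar p_i,\qquad S_n=\Diamond\langle D_1\rangle\cdots\langle D_{n-1}\rangle p_n .$$
Announcing $D_i$ keeps the worlds satisfying $p_i$ if there are any, and otherwise keeps all worlds. Read a valuation as a binary number, with $p_1$ as its most significant digit. Then $S_n$ says that the largest number in the model is odd.

For $t<2^n$, let $\mathcal M_t$ have the worlds $0,\dots,t$, each valued by its binary digits. A formula ***rises*** at $t$ if, at world $0$, it is false in $\mathcal M_t$ and true in $\mathcal M_{t+1}$. It ***falls*** in the opposite situation. Let $\mu(A)$ count the occurrences of $\Box$ and $\Diamond$ in $A$.

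**Lemma 6.1.** *A static formula $A$ rises at most $\mu(A)$ times and falls at most $\mu(A)$ times.*

*Proof.* We use induction on $A$. Literals and units never change. A conjunction or disjunction rises only when one of its two parts rises, and likewise for falls.

Suppose $\Diamond C$ falls at $t$. A world satisfying $C$ in $\mathcal M_t$ is still present in $\mathcal M_{t+1}$, with the same literals, but no longer satisfies $C$. Now $C$ is monotone in its maximal modal subformulas, whose values do not depend on the world. So one of them falls at $t$.

Hence $\Diamond C$ falls at most $\mu(C)$ times. Rises and falls alternate, so it rises at most $\mu(C)+1$ times. The case of $\Box C$ is dual. ∎

**Theorem 6.2.** *The single-agent formula $S_n$ has size $O(n)$. The least number of modalities in a static formula equivalent to it is exactly $2^{n-1}$.*

*Proof.* The formula $S_n$ holds in $\mathcal M_t$ exactly when $t$ is odd. It therefore rises $2^{n-1}$ times, and Lemma 6.1 gives the lower bound. For the upper bound, let $X_0=\top$ and
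$$X_i=X_{i-1}\wedge\bigl(p_i\vee\Box(\bar X_{i-1}\vee\bar p_i)\bigr).\tag{4}$$
Then $X_i$ defines the worlds surviving the first $i$ announcements, and $\mu(X_i)=2^i-1$. So $S_n$ is equivalent to $\Diamond(X_{n-1}\wedge p_n)$, which has $2^{n-1}$ modalities. ∎

The lower bound holds for any number of agents, since the other agents can be given the identity relation. For one agent, unboundedly many atoms are necessary, because finitely many atoms give only finitely many inequivalent formulas.

One motivation in [17] for computing interpolants inside PAL is that static interpolants may be long. This happens even for static implications.

**Corollary 6.3.** *There are valid static implications of size $O(n)$ that have Craig interpolants of size $O(n)$ in PAL, while every static interpolant has at least $2^{n-1}$ modalities.*

*Proof.* Let $\Delta(\vec x)$ be the box of the conjunction of the equivalences (4) for $0<i<n$, with fresh atoms $x_i$ in place of $X_i$ and with $x_0=\top$. Consider
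$$\bigl(\Delta(\vec x)\wedge\Diamond(x_{n-1}\wedge p_n)\bigr)\to\bigl(\Delta(\vec y)\to\Diamond(y_{n-1}\wedge p_n)\bigr).$$
Every model for $\vec p$ expands to one satisfying $\Delta(\vec x)\wedge\Delta(\vec y)$. Under its $\Delta$, each diamond is equivalent to $S_n$. So the interpolants are exactly the formulas in $\vec p$ equivalent to $S_n$. ∎

## 7 Dynamic Cuts

Selecting a world also shortens proofs. Let $A(\vec z,\vec x)\vee B(\vec z,\vec y)$ be a propositional tautology, with the three lists of atoms disjoint. Consider the static formula
$$J=\bigvee_i(\Diamond z_i\wedge\Diamond\bar z_i)\vee\Box A\vee\Box B .$$

**Lemma 7.1.** *If $A\vee B$ has a Frege proof of size $n$, then $J$ has a proof of size $n^{O(1)}$ in OPAL with cut.*

*Proof.* Let $\vec x=x_1,\dots,x_m$ and
$$J_i=J\vee\bigvee_{j\le i}\bigl(\Diamond(\bar A\wedge x_j)\wedge\Diamond(\bar A\wedge\bar x_j)\bigr).$$

We first prove $J_m$. Assume the rigid formula $\bar J_m$, and put $u_j=\Box(A\vee x_j)$. Every world satisfies $z_i\leftrightarrow\Box z_i$. Every world refuting $A$ satisfies $x_j\leftrightarrow u_j$, and there is such a world. Hence the rigid formula $A(\Box\vec z,\vec u)$ is false everywhere. A substitution instance of the Frege proof now gives $B$ everywhere, a contradiction. This is a Hilbert proof of polynomial size, and Lemma 3.2 applies.

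Next we pass from $J_i$ to $J_{i-1}$. Let $D=A\vee x_i\vee\Box(A\vee\bar x_i)$. For static $C$, define $C^D$ by recursively replacing $\Box X$ with $\Box(\bar D\vee X)$ and $\Diamond X$ with $\Diamond(D\wedge X)$.

Induction on $C$ gives a polynomial OPAL derivation from $C^D$ to $[D]C$. Literals and units use $\mathsf e_{[\cdot]}$, conjunctions use $\mathsf k'_{[\cdot]}$, and disjunctions use $\mathsf w,\mathsf c$. Boxes use $\mathsf n,\mathsf c,\mathsf p_\Box$, and diamonds use $\mathsf r,\mathsf p_\Diamond$. Applying this to $\bar J_i$, with $\mathsf r$ and the identity on $\bar D\vee J_i^D$, proves
$$[D]J_i\to\bar D\vee J_i^D.\tag{5}$$

The implication
$$\Box(\bar D\vee J_i^D)\to J_{i-1}\tag{6}$$
has a polynomial Hilbert proof. Its antecedent implies $J_i^D$, because $J_i^D$ is rigid and has the disjunct $\Box(\bar D\vee A)$. The disjunct $\Box(\bar D\vee B)$ implies $\Box B$, because $\bar D\to\bar A$ and $\bar A\to B$. The remaining disjuncts are handled by instances of three fixed S5-valid schemes:
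$$\Diamond(D\wedge X)\to\Diamond X,\qquad\Box(\bar D\vee A)\to\Box A,$$
$$\Diamond(D\wedge\bar A\wedge x_i)\wedge\Diamond(D\wedge\bar A\wedge\bar x_i)\to\bot .$$

Put the proof of $J_i$ under $[D]$, using $\mathsf e_{[\cdot]}$, and cut against (5). Put the result under $\Box$, using $\mathsf e$, and cut against (6). This proves $J_{i-1}$ and uses the proof of $J_i$ once. After $m$ such steps we have a polynomial proof of $J_0=J$. ∎

**Lemma 7.2.** *Given a cut-free $\mathsf{OPAL}^{cb}$ proof of $J$ and an assignment $\vec a$ to $\vec z$, one can find in polynomial time one of $A(\vec a,\vec x)$ and $B(\vec a,\vec y)$ that is a tautology.*

*Proof.* All lines are static. Replace the literals on $\vec z$ by units, according to $\vec a$.

Given a set $V$ of subformulas of lines, define values $v(C)\in\{0,1\}$ as follows. All literals have value 1, and units, $\wedge$ and $\vee$ behave as usual. Put $v(\Diamond C)=v(C)$, and put $v(\Box C)=1$ iff $C\in V$. Let $C_v$ be $C$ with each maximal modal subformula replaced by its value. If $v(C)=0$, then $C_v$ is unsatisfiable.

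Starting with $V=\emptyset$, we maintain the invariant that $C_v$ is a tautology for all $C\in V$. Values only increase when $V$ grows. So we may add any $C$ for which $C_v$ is currently a tautology.

Call a pair $(C,C')$ *good* if $v(C)\le v(C')$ and $C_v\to C'_v$ is a tautology. Examine each step of the proof, from its rule instance outwards through its context.

- Instances of propositional rules, $\mathsf t$ and $\mathsf m'_\Diamond$ are good. Instances of $\mathsf b$ are good by the invariant.
- Suppose that the premise of $\mathsf e,\mathsf k',\mathsf m'_\Box,\mathsf 4$ or $\mathsf 5$ has value 1. Then $C_v$ is a tautology for each outermost box $\Box C$ of the conclusion. The same holds for $\mathsf k$ if its new diamond has value 0. If such a $C$ is missing from $V$, add it. In every other situation the instance is good.
- Goodness is preserved by $\wedge$, $\vee$ and $\Diamond$.
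- If $(C,C')$ is good, with $C\in V$ and $C'\notin V$, add $C'$. Otherwise $(\Box C,\Box C')$ is good.

Restart after each addition. The algorithm only tests values and membership in $V$, so it stops in polynomial time. At that point every step is good, and the conclusion has value 1. Each disjunct $\Diamond z_i\wedge\Diamond\bar z_i$ has value 0. Hence $A(\vec a,\vec x)$ or $B(\vec a,\vec y)$ is in $V$, and is a tautology. ∎

**Theorem 7.3.** *Assume that Blum integers cannot be factored by circuits of quasipolynomial size. Then some family of static formulas has polynomial-size proofs in OPAL with cut, but no quasipolynomial-size proofs in $\mathsf{OPAL}^{cb}$, even with static cuts.*

*Proof.* Bonet, Pitassi and Raz [4] give tautologies $A\vee B$ with polynomial Frege proofs and the following property. Circuits that find a tautological side from $\vec a$ yield, with polynomial overhead, circuits that factor Blum integers. Take the corresponding formulas $J$. Lemma 7.1 gives the upper bound. Theorem 4.10 and Lemma 7.2 give the lower bound. ∎

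## 8 Conclusion

The modal rules of OPAL suffice for completeness, but cut elimination into them is exponential. With cocontraction, its linear rules and the up-rule $\mathsf b$, static cuts can be eliminated in time $n^{O(\log n)}$. Under the factoring assumption, cuts on announcements cannot. Three questions remain.

**Several agents:** Our proof moves rigid formulas through every box. With two agents, a formula that is rigid for one need not be rigid for the other. We do not know whether Theorem 4.10 has a multi-agent version.

**The other orientation:** The system $\mathsf{OPAL}^{cb}$ derives both orientations of the S5 rules. We have not determined whether Stouppa's rules with cocontraction suffice for a quasipolynomial bound.

**Interpolation:** Some S5 implications need exponential interpolants even when subformulas are shared [9]. It would be useful to know for which proofs a short interpolant with announcements, as in Corollary 6.3, can be extracted efficiently.

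## A Proofs for Section 3

*Proof of Lemma 3.2.* By [17], OPAL is complete and derives the identity $\bar A\vee A$. The inductive derivation of the identity has polynomial size. Substituting into a fixed proof therefore gives polynomial proofs of all instances of a fixed S5-valid scheme. We use this for $\Box X$, where $X$ is an axiom, and for
$$\Box X\wedge\Box(X\to Y)\to\Box Y,\qquad\Box X\to\Box\Box X,\qquad\Box X\to X .$$
By weakening, we get proofs of $K_{i-1}\to\Box L_i$ and $K_l\to L_l$. Weakening an identity gives $K_i\to K_{i-1}$.

The rules $\top,\mathsf s,\mathsf c$ combine proofs of $C\vee X$ and $C\vee Y$ into a proof of $C\vee(X\wedge Y)$. This gives $K_{i-1}\to K_i$. Finally, $\top$, $\mathsf s$ and a cut combine proofs of $X$ and $\bar X\vee Y$ into a proof of $Y$, using each once. Apply this along $K_0,\dots,K_l,L_l$. ∎

*Proof of Lemma 3.3.* This adapts the propositional argument of [5,13]. A *leaf* is a maximal dynamic subformula, or a literal outside these. An *erasure* of a formula replaces some occurrences of leaves by $\top$.

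From a formula without leaves, $\mathsf{OPAL}^{cb}$ derives $\top$ in polynomial size. This follows by induction, since both $\Box\top$ and $\Diamond\top$ yield $\Diamond\Box\top$, and hence $\top$.

Work upwards from the unchanged last line. Given a step and an erasure of its lower line, we find an erasure of its upper line and a polynomial derivation between them. The context is erased in the same way in both lines. There are four cases.

- For a coweakening, erase all leaves of its premise.
- For $\mathsf{ai}$, a dynamic rule, or a step inside a dynamic formula, the rewritten part becomes a leaf or a disjunction of two leaves. If none is erased, keep the step. Otherwise the erased conclusion follows from $\top$ by $\equiv$ and $\mathsf w$, and we erase all leaves of the premise.
- For $\mathsf c'$, the conclusion is $A_1\wedge A_2$, with two erasures of $A$. Erase in $A$ the leaves erased in both. Derive $A_1\wedge A_2$ by induction on $A$. Use $\mathsf c'$ or $\equiv$ for leaves and units, $\equiv$ for $\wedge$, $\mathsf m$ for $\vee$, and $\mathsf m'_\bigcirc$ for modalities.
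- In every other rule or equation, each formula variable occurs exactly once in the conclusion. Copying its erasure to the premise gives an instance of the same rule.

The first line is $\top$, which is its own only erasure. So we obtain a proof without coweakening. ∎
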